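# The Toy Is the Worst Case: Predicting How Ridge Regression Generalizes on Arbitrary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

How much must one assume about the data to predict the test error of high-dimensional ridge regression from its training set? At realistic regularization, $\lambda\lesssim 1/N$, existing guarantees require a random matrix law or concentration of the features. We show that neither is needed. For every distribution with $\mathbb E\|x\|^2\le1$, in every dimension, leave-one-out cross-validation predicts the clipped test error to within $N^{-1/2}(1+(N\lambda)^{-1/4})$, up to a logarithmic factor. No estimator beats this rate, and the hardest case is isotropic Gaussian data near the interpolation threshold. In particular, assumption-free prediction is possible exactly when $\lambda\gg N^{-3}$. Averaged along the learning curve, the optimal error depends only logarithmically on $\lambda$, and we determine it up to constants. We deduce that least-squares classifiers are stable at most sample sizes on every bounded distribution. Finally, we show that the corresponding guarantee is false for logistic regression.

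## 1 Introduction

Wei, Hu and Steinhardt (2022) asked which assumptions a theory needs in order to predict how regression on real neural representations generalizes. They found that generalized cross-validation (GCV) succeeds where norm-based and spectrum-based formulas fail. They explained this by proving an error bound of $N^{-1/2+o(1)}/\lambda$ under a local Marchenko–Pastur law. They also noted two limitations: the law cannot be checked directly on real features, and the theory did not reach the natural scale $\lambda\asymp1/N$.

Later work reached this scale under concentration assumptions on the features. Here we determine what is possible with no structural assumption. Features and labels may have any joint distribution. The labels may be noiseless, noisy or misspecified, and the ground truth may have infinite norm.

Our main result is the minimax rate for predicting the risk of the fitted model, at every $N$ and $\lambda$, up to a factor $\log^{5/4}N$ (Theorem 1). Leave-one-out cross-validation attains it. At $\lambda\asymp1/N$ its error is $N^{-1/2+o(1)}$, essentially that of a fresh test set of size $N$. The lower bound comes from the simplest random matrix model. Thus, up to that logarithm, no representation has a risk that is harder to predict than that of Gaussian features at the double descent peak.

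The mechanism is a reciprocity between training points. One point may have a huge influence on the residual of another, but then the influence in the opposite direction is tiny. The product of the two relative influences is a squared partial correlation, which does not depend on the labels.

We then study whole learning curves (Theorem 5) and classification (Theorem 6). Wei et al. suggested that structure in the data may be needed to understand the accuracy of logistic regression. For leave-one-out, we confirm this (Theorem 7).

### 1.1 Related Work

Leave-one-out for linear models goes back to Allen (1974), and GCV to Craven and Wahba (1978). In the proportional regime, they are analyzed for linear images of independent coordinates by Hastie et al. (2019) and Patil et al. (2021, 2022). Stark and Dörnemann (2026) give rates for tuning by GCV, and Pintelas (2027) computes the variance of cross-validation at a fixed penalty. The closest non-asymptotic result is due to Misiakiewicz and Saeed (2024), who build on Cheng and Montanari (2024). They control GCV down to $\lambda=0$, assuming concentration of quadratic forms in the leading features and near-orthogonality of the remaining ones. These works obtain conclusions that we do not, such as deterministic risk formulas or uniformity in $\lambda$, but all restrict the feature distribution.

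Distribution-free analyses proceed through stability (Rogers and Wagner, 1978; Kearns and Ron, 1999; Bousquet and Elisseeff, 2002). The uniform stability bounds for ridge regression are of order at least $1/(N\lambda)$, so they give nothing for $\lambda\lesssim1/N$. Bates et al. (2021) and Nachum et al. (2025) establish limitations of cross-validation. Our minimax lower bounds apply to all estimators.

We borrow several ideas. The expansion of the squared leave-one-out error is from Rogers and Wagner. The product form of the covariance in Lemma 9 is from Kumar et al. (2013). Bounding a sum of conditional correlations by a telescoping potential is familiar from correlation rounding (Raghavendra and Tan, 2012). The proof of Theorem 6 adapts the classical bound on the total influence of a monotone Boolean function (O'Donnell, 2014).

## 2 Preliminaries

### 2.1 Ridge Regression on Arbitrary Data

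A data point is $z=(x,y)\sim\mathcal D$, with $x$ in a separable Hilbert space and $y$ a Euclidean vector. Throughout we normalize $\mathbb E\|x\|^2\le1$. Let $S_n$ consist of the first $n$ points of an i.i.d. sequence, and let $z,z'$ denote fresh points. The symbol $\lesssim$ hides absolute constants.

Put $r=N\lambda$. For a dataset $S$, ridge regression minimizes $\sum_{i\in S}|y_i-\beta^\top x_i|^2+r\|\beta\|^2$. We hold $r$ fixed when adding or deleting points. Write $f_S$ for the fitted function and $e_S(z)=y-f_S(x)$ for its residual.

### 2.2 Estimating Generalization Risk

Given a loss $\ell(z,t)$ of the residual $t$, let $\ell_S(z)=\ell(z,e_S(z))$. The risk, its leave-one-out estimate, and the error of that estimate are

$$
\mathcal R_n=\mathbb E_z\,\ell_{S_n}(z),\qquad
\mathrm{LOO}_n=\frac1n\sum_{i=1}^n\ell_{S_n-z_i}(z_i),\qquad
\Delta_n^2=\mathbb E(\mathrm{LOO}_n-\mathcal R_n)^2 .
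$$

The target $\mathcal R_n$ is random, since it is the risk of the model actually trained. With $G=(XX^\top+rI)^{-1}$, the leave-one-out residuals are $(Gy)_i/G_{ii}$, so one matrix inversion suffices.

### 2.3 Partial Correlations

Let $A_S=rI+\sum_{i\in S}x_ix_i^\top$, and define

$$
k_S(x,x')=r\,x^\top A_S^{-1}x',\qquad v_S(x)=r+k_S(x,x),\qquad
\rho_S(x,x')=\frac{k_S(x,x')}{\sqrt{v_S(x)v_S(x')}} .
$$

The Sherman–Morrison formula gives

$$
e_{S+z'}(z)=e_S(z)-\frac{k_S(x,x')}{v_S(x')}e_S(z'),\qquad
v_{S+z'}(x)=\bigl(1-\rho_S(x,x')^2\bigr)v_S(x). \tag{1}
$$

Our bounds are governed by

$$
q_n=\mathbb E\,\rho_{S_n}(x,x')^2 .
$$

This quantity can be estimated without labels. On $N$ points, the average of $G_{ij}^2/(G_{ii}G_{jj})$ over $i\ne j$ has mean $q_{N-2}$.

Statements that allow $r=0$ concern minimum-norm interpolation. They assume that $2N+1$ sampled features are almost surely linearly independent, and all quantities are then limits as $r\to0$.

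## 3 Challenges of Dropping the Random Matrix Hypothesis

### 3.1 GCV Can Be Inconsistent

GCV is the average of the squared leave-one-out residuals with weights $(G_{ii}/\bar G)^2$, where $\bar G=\operatorname{Tr}G/N$. It agrees with leave-one-out when the diagonal of $G$ is flat, and it can be biased otherwise.

For example, take $r=1$ and mutually orthogonal features. Let half of the points have $x=0,y=1$, and half have $\|x\|=1,y=0$. The squared risk is $1/2$, but GCV tends to $8/9$. We therefore work with leave-one-out.

### 3.2 Rare Points Hide Unbounded Losses

Take $r=1$ and $(x,y)=(N^{-1/2},1)$, and add an atom of mass $1/N$ at $(1,0)$. With constant probability the atom is unseen, and it then adds about $1/4$ to the squared risk. No estimator can detect this, so the loss must be clipped or its tails controlled.

**Definition.** For $K\ge1$, a loss is *$K$-regular* if it takes values in $[0,1]$ and

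$$
|t|\,|\ell(z,t)-\ell(z,t')|\le K|t-t'|\qquad\text{for all }z,t,t'.
$$

The clipped squared loss $\min(1,|t|^2/s^2)$ is $2$-regular for every $s>0$. The clipping level can therefore be as small as the residuals themselves. For labels in the unit ball, a quarter of the squared error after projecting the prediction onto that ball is $4$-regular.

## 4 The Minimax Rate of Risk Prediction

### 4.1 The Main Theorem

Define

$$
\psi(N,\lambda)=\min\Bigl\{1,\ N^{-1/2}\bigl(1+(N\lambda)^{-1/4}\bigr)\Bigr\}.
$$

**Theorem 1.** *Let $N\ge3$ and $\lambda>0$.*

*(a) For every $\mathcal D$ and every $K$-regular loss,*

$$
\Delta_N\lesssim K\,\psi(N,\lambda)\log^{5/4}N .
$$

*Moreover, $\sup_{\mathcal D}\Delta_N\to0$ whenever $N\to\infty$ and $N^3\lambda\to\infty$.*

*(b) For the loss $\min(1,t^2)$ and every estimator $\widehat{\mathcal R}(S_N)$, some $\mathcal D$ has*

$$
\mathbb E(\widehat{\mathcal R}-\mathcal R_N)^2\gtrsim\psi(N,\lambda)^2 .
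$$

*If $\lambda\le1/N$, this $\mathcal D$ can be taken to have isotropic Gaussian features and noiseless linear labels.*

Hence a uniformly consistent estimator exists if and only if $N^3\lambda\to\infty$. The upper bound has two steps. The first adapts to the distribution and includes interpolation.

**Proposition 2.** *For $N\ge3$, $r\ge0$ and every $K$-regular loss, with $q=q_{N-2}$,*

$$
\Delta_N\lesssim N^{-1/2}+K\sqrt q\,\log(e/q).
$$

**Proposition 3.** *For every $\mathcal D$, $n\ge1$ and $r>0$,*

$$
q_n\le\frac2n\sqrt{3+\frac{4\log(2n+1)}r}
\qquad\text{and}\qquad
q_n\le\Bigl(\frac{1+2r^{-1/2}}n\Bigr)^{2/3}.
$$

A moment bound on the residual removes the clipping.

**Corollary 4.** *Let $\bar\Delta$ be either upper bound on $\Delta_N$ above, with $K=2$. Suppose $p>2$ and $\mathbb E|e_{S_n}(z)|^p\le M^p$ for $n=N-1,N$. Then the unclipped squared loss satisfies $\mathbb E|\mathrm{LOO}_N-\mathcal R_N|\le3M^2\bar\Delta^{1-2/p}$.*

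*Proof.* Clipping at level $s$ gives the bound $s^2\bar\Delta+2M^ps^{2-p}$. Take $s=M\bar\Delta^{-1/p}$. ∎

### 4.2 Reciprocity

Write $D_{z'}h_S=h_{S+z'}-h_S$. Call $s_S(z)=|e_S(z)|/\sqrt{v_S(x)}$ the *level* of $z$. By (1) and regularity,

$$
s_S(z)\,|D_{z'}\ell_S(z)|\le K|\rho_S(x,x')|\,s_S(z'). \tag{2}
$$

Levels can differ by arbitrarily large factors, so (2) does not give stability. However, the levels cancel when we multiply (2) by its mirror image:

$$
|D_{z'}\ell_S(z)\cdot D_z\ell_S(z')|\le K^2\rho_S(x,x')^2. \tag{3}
$$

This also holds when a level is zero, because adding a point with zero residual does not change the fit.

The obstacle to Proposition 2 is that subtracting the risk from the loss destroys (3). We overcome it by splitting the loss into bands of levels. Each band is centered using points of lower level, whose addition barely affects it. Appendix A carries this out, and Appendix B proves the lower bound.

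## 5 Learning Curves and Classification through Reciprocity

### 5.1 Learning Curves

The hard instance in Theorem 1 has its interpolation threshold near $N$. A single distribution can be that hard at only a few sample sizes.

**Theorem 5.** *Let $N\ge2$.*

*(a) For every $\mathcal D$, $r\ge0$ and $K$-regular loss,*

$$
\sum_{n=N+1}^{2N}\Delta_n^2\le3+K^2\,\mathbb E\log\frac{v_{S_N}(x)}{v_{S_{2N}}(x)}\le3+K^2\log(1+1/r).
$$

*(b) For every $r>0$ there is a $2$-regular loss such that, for any estimators $\widehat{\mathcal R}_n(S_n)$, some $\mathcal D$ has*

$$
\sum_{n=N+1}^{2N}\mathbb E(\widehat{\mathcal R}_n-\mathcal R_n)^2\gtrsim\min\{N,\ 1+\log(1+1/r)\}.
$$

Since $\Delta_n\le1$, the bounds match. Learning curves are thus predictable on average, for all regular losses, exactly when $\log(1+1/r)=o(N)$.

At $r=0$, the quantity $v_S(x)$ is the squared distance from $x$ to the span of the sample. If doubling the sample shrinks it by a bounded factor, as under a power law, the average squared error is $O(1/N)$.

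### 5.2 Classification

A classifier depends on the sign of a prediction that may be extremely small. Even so, Theorem 5 implies that this sign rarely changes. This reverses the usual argument, which derives the accuracy of leave-one-out from stability.

**Theorem 6.** *Suppose $\|x\|\le1$ and $y\in[-1,1]$. Let $r,\tau\in(0,1]$, $N\ge2$ and $L=\log(N/(r\tau))$.*

*(a) Fix any $x_0$ with $\|x_0\|\le1$ and any $\theta\in\mathbb R$. The expected number of $n\in[N,2N)$ such that*

$$
\mathbf 1\{f_{S_n}(x_0)>\theta\}\ne\mathbf 1\{f_{S_{n+1}}(x_0)>\theta\}
\quad\text{and}\quad|f_{S_{n+1}}(x_0)-f_{S_n}(x_0)|\ge\tau
$$

*is $\lesssim L^{3/2}\sqrt N$.*

*(b) For $y=\pm1$ and the ramp loss $\tau^{-1}\int_0^\tau\mathbf 1\{yf_S(x)\le\theta\}\,d\theta$,*

$$
\frac1N\sum_{n=N+1}^{2N}\Delta_n^2\lesssim\frac{L^{3/2}}{\sqrt N}.
$$

The ramp loss equals the classification loss except at margins in $(0,\tau)$, and one may take $\tau=N^{-100}$. The order $\sqrt N$ in (a) is attained by a constant feature with random labels.

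The theorem is not a general consequence of convexity. Consider logistic regression, which minimizes $\sum_i\log(1+e^{-y_i\beta^\top x_i})+\frac r2\|\beta\|^2$.

**Theorem 7.** *For all large $N$, there is a distribution with $\|x\|\le1$ and $y=\pm1$ on which logistic regression with $r=N^{-62}$ behaves as follows. For every $n\in[N,2N]$, with probability at least $1/10$, all leave-one-out predictions are correct with margin at least $N^{-23}$, while the test classification error is at least $1/10$.*

For ridge regression with the same $r$, Theorem 6 permits this at only $O(\sqrt N\log^{3/2}N)$ values of $n$. Appendix C proves Theorems 5–7.

## 6 Discussion

Random matrix structure yields closed formulas for the risk of ridge regression and justifies GCV. Our results show that it is not needed to predict the risk from training data.

Several questions remain. Theorem 1 has a logarithmic gap. Our bounds are in mean square at a given $\lambda$, so they cover tuning over a finite grid but not directly over a continuum. Finally, Theorem 7 concerns leave-one-out rather than all estimators, and its exponents are not optimized. We do not know the threshold in $\lambda$ for logistic regression.

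## References

- Allen, D. M. (1974). The relationship between variable selection and data augmentation and a method for prediction. *Technometrics*.
- Bates, S., Hastie, T., Tibshirani, R. (2021). Cross-validation: what does it estimate and how well does it do it? arXiv:2104.00673.
- Bousquet, O., Elisseeff, A. (2002). Stability and generalization. *JMLR*.
- Cheng, C., Montanari, A. (2024). Dimension free ridge regression. *Ann. Statist.*
- Craven, P., Wahba, G. (1978). Smoothing noisy data with spline functions. *Numer. Math.*
- Hastie, T., Montanari, A., Rosset, S., Tibshirani, R. J. (2019). Surprises in high-dimensional ridgeless least squares interpolation. arXiv:1903.08560.
- Kearns, M., Ron, D. (1999). Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Comput.*
- Kumar, R., Lokshtanov, D., Vassilvitskii, S., Vattani, A. (2013). Near-optimal bounds for cross-validation via loss stability. *ICML*.
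- Misiakiewicz, T., Saeed, B. (2024). A non-asymptotic theory of kernel ridge regression. arXiv:2403.08938.
- Nachum, I., Urbanke, R., Weinberger, T. (2025). The structure of cross-validation error. arXiv:2511.03554.
- O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- Patil, P., Wei, Y., Rinaldo, A., Tibshirani, R. J. (2021). Uniform consistency of cross-validation estimators for high-dimensional ridge regression. *AISTATS*.
- Patil, P., Rinaldo, A., Tibshirani, R. J. (2022). Estimating functionals of the out-of-sample error distribution in high-dimensional ridge regression. *AISTATS*.
- Pintelas, E. (2027). The variance of cross-validation in the proportional regime. arXiv:2612.41595.
- Raghavendra, P., Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
- Rogers, W., Wagner, T. (1978). A finite sample distribution-free performance bound for local discrimination rules. *Ann. Statist.*
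- Stark, T., Dörnemann, N. (2026). Quantitative resolvent calculus for sample covariance matrices. arXiv:2610.33087.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Wei, A., Hu, W., Steinhardt, J. (2022). More than a toy: random matrix models predict how real-world neural representations generalize. arXiv:2203.06176.

## A Analysis of Leave-One-Out (Upper Bounds for Section 4)

### A.1 Theoretical Preliminaries

For Proposition 2 we make two reductions.

First, we may assume that $\ell$ is continuous in $t$. Indeed, with $\chi=\min(1,|t|/\delta)$, the loss $\chi\ell(z,t)+(1-\chi)\ell(z,0)$ is continuous and $(K+1)$-regular. It converges pointwise to $\ell$ as $\delta\to0$.

Second, we may assume that $s_S(z)>0$ almost surely for each $S$. To arrange this, add independent Gaussian noise to the labels, leaving the first argument of $\ell$ unchanged. This does not affect $q$, and $\Delta_N$ converges as the noise vanishes.

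For $p\in(0,1)$, define

$$
w_S^p(z)=\frac{\alpha^2}{d(z)^2},\qquad d(z)=\sqrt{\alpha^2+s_S(z)^2},
$$

where $\alpha=\alpha_p(S)>0$ is the unique number with $\mathbb E_zw_S^p=p$. Set $w_S^1=1$. The weight $w^p_S$ softly selects the fraction $p$ of points with the lowest levels. Each of $\alpha$, $d$ and $w^p_S$ increases with $p$.

Fix $S$ and $z'$. Put $\sigma=s_S(z')$ and $\bar\rho^2=\mathbb E_z\rho_S(x,x')^2$, and let $\|\cdot\|_2$ be the $L^2$ norm in $z$. Call a function $h(z)$ *$(p,M)$-tame* if there are $U,V\ge0$ with

$$
|h|\le U\sigma/d+V,\qquad\|U\|_2\le M\bar\rho,\qquad\mathbb E_zV\le M\bar\rho^2 .
$$

The constants $M$ add under sums.

### A.2 Auxiliary Lemmas

**Lemma 8.** *The function $D_{z'}w_S^p$ is $(p,5)$-tame.*

*Proof.* Write $s=s_S(z)$, $w=w^p_S(z)$ and $\rho=\rho_S(x,x')$. Let $\tilde s=|e_{S+z'}(z)|/\sqrt{v_S(x)}$. By (1),

$$
|\tilde s-s|\le|\rho|\sigma,\qquad s_{S+z'}=\tilde s/\sqrt{1-\rho^2}.
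$$

Define $\tilde\alpha,\tilde d,\tilde w$ from $\tilde s$ as above, and put

$$
m=\frac{s\tilde\alpha+\tilde s\alpha}{d\tilde d}\in(0,1],\qquad
\eta=\frac{\tilde\alpha-\alpha}{\tilde\alpha+\alpha},\qquad
\delta=\frac{2\alpha\tilde\alpha(\tilde s-s)}{(\alpha+\tilde\alpha)d\tilde d}.
$$

Direct expansion gives

$$
\tilde w-w=m\,\frac{s\tilde\alpha-\tilde s\alpha}{d\tilde d}=m(m\eta-\delta).
$$

The left side has mean zero and $\eta$ is constant, so $\eta\,\mathbb E_zm^2=\mathbb E_zm\delta$. By Cauchy–Schwarz,

$$
\|m\eta\|_2\le\|\delta\|_2\le\frac{2\|\tilde s-s\|_2}{\alpha+\tilde\alpha}.
$$

Also $dm\le\alpha+\tilde\alpha+|\tilde s-s|$ and $d|\delta|\le2|\tilde s-s|$. Hence

$$
d|\tilde w-w|\le(\alpha+\tilde\alpha)m|\eta|+3|\tilde s-s|,
$$

and the right side has norm at most $5\bar\rho\sigma$. Take $U=d|\tilde w-w|/\sigma$.

Next let $\hat w=\tilde\alpha^2/(\tilde\alpha^2+s_{S+z'}^2)$. It lies in $[(1-\rho^2)\tilde w,\tilde w]$, so $\mathbb E_z|\hat w-\tilde w|\le\bar\rho^2$. The function $w^p_{S+z'}-\hat w$ has constant sign, and its mean is $p-\mathbb E_z\hat w\in[0,\bar\rho^2]$. Thus $V=|w^p_{S+z'}-\tilde w|$ has mean at most $2\bar\rho^2$. ∎

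For a function $u_S(z)$, write $\langle u\rangle=\frac1N\sum_iu_{S_N-z_i}(z_i)$.

**Lemma 9.** *Suppose that for all $S,z'$ we have $|u_S|\le1$, $\mathbb E_zu_S=0$ and $\mathbb E_zu_S^2\le2p$, and that $D_{z'}u_S$ is $(p,M)$-tame. Then*

$$
\mathbb E\langle u\rangle^2\le2p/N+(M^2+4M)q_{N-2}.
$$

*Proof.* The diagonal terms contribute at most $2p/N$. With $S=S_{N-2}$, each off-diagonal term is

$$
\mathbb E[u_{S+z'}(z)u_{S+z}(z')]=\mathbb E[D_{z'}u_S(z)\,D_zu_S(z')],
$$

because the other three terms in the expansion of the right side vanish by centering.

Both factors on the right are at most $2$ in absolute value. Since $d\ge s_S$, they are also bounded by $Us_S(z')/s_S(z)+V$ and $U's_S(z)/s_S(z')+V'$, where $U',V'$ are $U,V$ with $z$ and $z'$ exchanged. Their product is therefore at most $UU'+2V+2V'$. Take expectations and use Cauchy–Schwarz. ∎

**Lemma 10.** *We have $q_{n+1}\le12q_n$.*

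*Proof.* Let $\rho_{12},\rho_{13},\rho_{23}$ be the partial correlations of three fresh points given $S_n$. Adding the third point changes $\rho_{12}$ to

$$
\frac{\rho_{12}-\rho_{13}\rho_{23}}{\sqrt{(1-\rho_{13}^2)(1-\rho_{23}^2)}}.
$$

If $\rho_{13}^2,\rho_{23}^2\le1/2$, its square is at most $8\rho_{12}^2+2\rho_{13}^2+2\rho_{23}^2$. Otherwise this bound exceeds $1$ and holds trivially. ∎

### A.3 Proof of Proposition 2

Fix $p\le1/2$, and define

$$
w=w^p,\qquad b=w^{2p}-w^p,\qquad g=\ell b,\qquad H_S=p^{-1}\mathbb E_zg_S .
$$

Since $b\ge0$ has mean $p$, we have $H_S\in[0,1]$. The leave-one-out error of the band $g$ is

$$
\langle g\rangle-\mathbb E_zg_{S_N}=\langle g-Hw\rangle+H_{S_N}\langle w-p\rangle+T, \tag{4}
$$

where

$$
T=\frac1N\sum_i(H_{S_N-z_i}-H_{S_N})\,w_{S_N-z_i}(z_i).
$$

**Tameness.** We have $D_{z'}g_S=\ell_{S+z'}D_{z'}b_S+b_SD_{z'}\ell_S$. Since $d$ increases with $p$, Lemma 8 shows that the first term is $(p,10)$-tame. For the second, $b\le1-w=s^2/d^2$, so (2) bounds it by $K|\rho|\sigma/d$. Hence $D_{z'}g_S$ is $(p,M)$-tame with $M=K+10$.

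Since $\mathbb E_zd^{-2}=p/\alpha^2$, Cauchy–Schwarz gives

$$
|D_{z'}H_S|\le\frac{M\bar\rho\sigma}{\alpha\sqrt p}+\frac{M\bar\rho^2}p. \tag{5}
$$

Now $w/\alpha=\sqrt w/d$. Thus $w_SD_{z'}H_S$ is $(p,M)$-tame, with $U=M\bar\rho\sqrt{w/p}$ and $V=M\bar\rho^2w/p$. It follows that

$$
D_{z'}(g-Hw)_S=D_{z'}g_S-H_{S+z'}D_{z'}w_S-w_SD_{z'}H_S
$$

is $(p,2M+5)$-tame.

**The first two terms of (4).** Both $g-Hw$ and $w-p$ are centered, bounded by $1$, and have mean absolute value at most $2p$. By Lemma 9, both terms have second moment $\lesssim p/N+K^2q$.

**The third term.** Let $Y$ be the average defining $T$, with the differences of $H$ squared. From (5), $|D_{z'}H_S|\le1$ and $w_S(z')\sigma^2\le\alpha^2$, we obtain

$$
(D_{z'}H_S)^2w_S(z')\le4M^2\bar\rho^2/p .
$$

So $\mathbb EY\le4M^2q_{N-1}/p$. Moreover $T^2\le\langle w\rangle Y$ and $|T|\le\langle w\rangle$. Use the first inequality when $\langle w\rangle\le2p$ and the second otherwise. This gives

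$$
T^2\le2pY+4\langle w-p\rangle^2 .
$$

By Lemmas 9 and 10, $\mathbb ET^2\lesssim p/N+K^2q$.

**Summing the bands.** The loss is the sum of the bands with $p=2^{-1},\dots,2^{-J}$ and the remainder $\ell w^{2^{-J}}$. The risk of the remainder and its leave-one-out estimate both lie in $[0,1]$ and have mean at most $2^{-J}$. The triangle inequality in $L^2$ yields

$$
\Delta_N\lesssim N^{-1/2}+JK\sqrt q+2^{-J/2}.
$$

Take $J=\lceil\log_2(2/q)\rceil$, or let $J\to\infty$ if $q=0$. ∎

### A.4 Proof of Proposition 3

Condition on $x\neq0$; the case $x=0$ contributes nothing. Write $S=S_n$, $\rho=\rho_S(x,x')$ and $v'=v_S(x')$. We bound $\rho^2/v'$ and $\rho^2v'$ separately.

**The first bound.** Let $T=S_{n+1}$ and $T_j=T-z_j$. Sherman–Morrison gives $x^\top A_T^{-1}x_j=k_{T_j}(x,x_j)/v_{T_j}(x_j)$. Since $v_{T_j}(x)\ge v_T(x)$,

$$
v_T(x)\sum_j\frac{\rho_{T_j}(x,x_j)^2}{v_{T_j}(x_j)}
\le\sum_j(x^\top A_T^{-1}x_j)^2\le x^\top A_T^{-1}x\le\frac{v_T(x)}r .
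$$

By exchangeability,

$$
\mathbb E[\rho^2/v'\mid x]\le1/(nr). \tag{6}
$$

**The second bound.** The vector $b=rA_S^{-1}x/\sqrt{v_S(x)}$ satisfies

$$
b^\top x'=\rho\sqrt{v'},\qquad\|b\|\le1,\qquad\sum_{i\le n}(b^\top x_i)^2\le b^\top A_Sb\le r. \tag{7}
$$

Let a bar replace a feature by zero if its norm exceeds $\|x\|$. Put

$$
\Lambda=\sup_{\|u\|\le1}\Bigl(n\,\mathbb E_{x'}(u^\top\bar x')^2-3\sum_i(u^\top\bar x_i)^2\Bigr).
$$

Introduce independent copies $x_i'$ and random signs $\epsilon_i$. Let

$$
Y_i=\bar x_i'\bar x_i'^\top-\bar x_i\bar x_i^\top,\qquad W_i=\bar x_i'\bar x_i'^\top+\bar x_i\bar x_i^\top .
$$

By Jensen's inequality and symmetry, $\mathbb E\Lambda\le\mathbb E\max(0,\lambda_{\max}(Z))$, where $Z=\sum_i(2\epsilon_iY_i-W_i)$.

Given the features, $Z$ acts on a space of dimension at most $2n$. We have $Y_i^2\preceq2\|x\|^2W_i$. For $\theta=1/(4\|x\|^2)$, it follows that

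$$
\log\mathbb E_\epsilon e^{2\theta\epsilon_iY_i}\preceq2\theta^2Y_i^2\preceq\theta W_i .
$$

For a fixed symmetric $B$ and a random symmetric $C$, Lieb's theorem gives $\mathbb E\operatorname{Tr}e^{B+C}\le\operatorname{Tr}e^{B+\log\mathbb Ee^C}$ (Tropp, 2012, Corollary 3.3). Applying this to each sign yields $\mathbb E\operatorname{Tr}e^{\theta Z}\le2n$. Therefore $\mathbb E[\Lambda\mid x]\le4\|x\|^2\log(2n+1)$. By (7),

$$
\mathbb E\bigl[\rho^2v'\,\mathbf 1\{\|x'\|\le\|x\|\}\mid x\bigr]\le\frac{3r+4\|x\|^2\log(2n+1)}n. \tag{8}
$$

**Combining the bounds.** By symmetry, $q_n\le2\,\mathbb E[\rho^2\mathbf 1\{\|x'\|\le\|x\|\}]$. Apply Cauchy–Schwarz with (6) and (8), and then Jensen's inequality in $x$. This proves the first claim.

For the second, symmetrization and Rademacher contraction give

$$
\mathbb E\sup_{\|u\|\le1}\Bigl(\mathbb E_{x'}|u^\top x'|-\frac1n\sum_i|u^\top x_i|\Bigr)\le\frac2{\sqrt n}.
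$$

So (7) implies $\mathbb E|\rho|\sqrt{v'}\le(\sqrt r+2)/\sqrt n$. The claim follows from (6) and Hölder's inequality:

$$
q_n\le\mathbb E|\rho|^{4/3}\le\bigl(\mathbb E\rho^2/v'\bigr)^{1/3}\bigl(\mathbb E|\rho|\sqrt{v'}\bigr)^{2/3}.\qquad∎
$$

### A.5 Proof of Theorem 1(a)

We have $\sqrt q\log(e/q)\lesssim\sqrt{\max(q,1/N)}\,\log N$. Insert the first bound of Proposition 3 into Proposition 2, and use $\Delta_N\le1$. This gives the rate. If $N^2r=N^3\lambda\to\infty$, the second bound of Proposition 3 gives $q\to0$ uniformly in $\mathcal D$. ∎

## B The Gaussian Lower Bound (Proof of Theorem 1(b))

Under any prior on $\mathcal D$, every estimator has average squared error at least $\mathbb E\operatorname{Var}(\mathcal R_N\mid S_N)$.

First take $x=0$ and $y\sim\mathrm{Bernoulli}(\pi)$, with $\pi$ uniform on $[0,1]$. Then $\mathcal R_N=\pi$, and the expected posterior variance is $1/(6(N+2))$. This settles the case $r>1$.

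For $r\le1$, let $m=\lceil N\sqrt r\rceil+1$ and $P=N+m\le3N$. Take

$$
x\sim\mathcal N(0,I_P/P),\qquad y=\sqrt{P/m}\,\beta^\top x,\qquad\beta\sim\mathcal N(0,I_P).
$$

The test residual is centered Gaussian with variance $\|rA_{S_N}^{-1}\beta\|^2/m=U+W$. Here $U$ is the contribution of $\ker X$, and $W$ is that of its orthogonal complement.

The variable $U\sim\chi_m^2/m$ is independent of the training data, which determine $W$. By the formula for the inverse Wishart mean,

$$
\mathbb EW\le\frac rm\,\mathbb E\operatorname{Tr}(XX^\top)^{-1}=\frac{rPN}{m(m-1)}\le3 .
$$

Thus $W\le6$ with probability at least $1/2$.

We have $\mathcal R_N=\Psi(U+W)$, where $\Psi(u)=\mathbb E\min(1,ug^2)$ for standard normal $g$. The derivative of $\Psi$ is bounded below by a positive constant on $[0,14]$.

Let $U'$ be an independent copy of $U$. Since $m\ge2$, the density of $U$ is $\lesssim\sqrt m$. So for an absolute $c>0$, with probability at least $1/2$ we have $U,U'\le8$ and $|U-U'|\ge c/\sqrt m$. Hence

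$$
\mathbb E\operatorname{Var}(\mathcal R_N\mid S_N)\gtrsim1/m\gtrsim\min\{1,\,1/(N\sqrt r)\}\gtrsim\psi(N,\lambda)^2.\qquad∎
$$

## C Proofs for Section 5

### C.1 Proof of Theorem 5(a)

For $S=S_m$, define

$$
a_m=\mathbb E[\ell_{S+z'}(z)\ell_{S+z}(z')],\quad
b_m=\mathbb E[\ell_S(z)\ell_{S+z}(z')],\quad
c_m=\mathbb E[\ell_S(z)\ell_S(z')].
$$

Expanding the square and using exchangeability,

$$
\begin{aligned}
\Delta_n^2&\le\tfrac1n+a_{n-2}-2b_{n-1}+c_n\\
&=\tfrac1n+(a_{n-1}-2b_{n-1}+c_{n-1})+(a_{n-2}-a_{n-1})+(c_n-c_{n-1}).
\end{aligned}
$$

The last two terms telescope. Thus every loss with values in $[0,1]$ satisfies

$$
\sum_{n=N+1}^{2N}\Delta_n^2\le3+\sum_{m=N}^{2N-1}\mathbb E[D_{z'}\ell_{S_m}(z)\,D_z\ell_{S_m}(z')]. \tag{9}
$$

By (3), the summand is at most $K^2q_m$. By (1), $q_m\le\mathbb E\log(v_{S_m}(x)/v_{S_{m+1}}(x))$, which also telescopes. The final inequality follows from $r\le v_S(x)\le r+\|x\|^2$ and Jensen's inequality. ∎

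### C.2 Proof of Theorem 5(b)

If $\log(1/r)<4$, the Bernoulli prior of Appendix B suffices. Otherwise let $m=\lceil2N/\log(1/r)\rceil\le N-1$. Let $\Sigma$ be diagonal with entries $\lambda_j=e^{-(j-1)/m}-e^{-j/m}$ for $j\le3N$. Take

$$
x\sim\mathcal N(0,\Sigma),\qquad y=\beta^\top x+\sqrt r\,g,\qquad\beta\sim\mathcal N(0,I),
$$

with independent standard normal noise $g$.

Fix $n\in(N,2N]$. The posterior of $\beta$ is Gaussian, centered at the ridge estimate, with covariance $rA_{S_n}^{-1}$. Given $\beta$ and $S_n$, the test residual is $\mathcal N(0,V)$. Under the posterior,

$$
V=r+\sum_j\mu_jg_j^2,
$$

where the $g_j$ are independent standard normals and $\mu_1\ge\mu_2\ge\cdots$ are the eigenvalues of $T=r\Sigma^{1/2}A_{S_n}^{-1}\Sigma^{1/2}$. Put $\bar v=r+\sum_j\mu_j$ and $u=(n/m)e^{-n/m}$.

**The posterior mean of $V$.** The Bayes prediction risk $\mathbb E\bar v$ is at most that of least squares on the first $k=n-m-1$ coordinates. Since $r\le e^{-n/m}$,

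$$
\mathbb E\bar v\le(r+e^{-k/m})\Bigl(1+\frac k{n-k-1}\Bigr)\le9u .
$$

**The posterior variance of $V$.** Let $E$ be the intersection of $\ker X$ with the span of the first $n+m$ coordinates. Then $\Sigma^{1/2}E$ is a uniformly random $m$-dimensional subspace of that span. Let $O$ be an orthonormal basis of $\Sigma^{1/2}E$.

Since $rA_{S_n}^{-1}$ dominates the projection onto $E$, we have $T\succeq O(O^\top\Sigma^{-1}O)^{-1}O^\top$. Consequently

$$
\mathbb E\sum_{j\le m}\mu_j^{-1}\le\mathbb E\operatorname{Tr}O^\top\Sigma^{-1}O=\frac m{n+m}\sum_{j\le n+m}\lambda_j^{-1}\le\frac{6m^2}u .
$$

By Markov's inequality, with probability at least $1/2$ we have $\bar v\le36u$, and the harmonic mean of $\mu_1,\dots,\mu_m$ is at least $u/(24m)$. On this event,

$$
Q:=\sum_j\mu_j^2/\bar v^2\gtrsim1/m .
$$

**Choosing the loss.** Let $V,V'$ be independent posterior draws. Gaussian hypercontractivity and the Paley–Zygmund inequality give $|V-V'|\ge\bar v\sqrt Q$ with probability at least an absolute constant $c_0>0$.

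The ratio $V/\bar v$ has mean $1$, and $\mathbb E(V/\bar v)^{-1/4}\lesssim1$ by convexity. Hence there is an absolute $C\ge e$ such that $V,V'\in[\bar v/C,C\bar v]$ except with probability $c_0/2$. Set $\omega=1/\log C$. It follows that

$$
\operatorname{Var}(V^{\mathrm i\omega/2}\mid S_n)\gtrsim Q .
$$

Consider the losses $\frac12(1+\cos(\omega\log|t|))$ and $\frac12(1+\sin(\omega\log|t|))$, set to $0$ at $t=0$. Both are $2$-regular. Up to additive constants, their risks are the real and imaginary parts of $\frac12V^{\mathrm i\omega/2}\,\mathbb E|g|^{\mathrm i\omega}$. The last factor has modulus $|\Gamma((1+\mathrm i\omega)/2)|/\sqrt\pi>0$.

Their expected posterior variances therefore sum to $\gtrsim1/m$ for each $n$. Summing over $n$, one of the two losses has total Bayes error $\gtrsim N/m\gtrsim\min\{N,\log(1/r)\}$. ∎

### C.3 Proof of Theorem 6

For an integer $h$, run ridge regression with the two-dimensional label $(y,e^hx_0^\top x)$. Its residual is $(t_1,e^ht_2)$, where $t_1=e_S(z)$ and $t_2=k_S(x_0,x)$.

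Let $\phi(a,b)=2ab/(a^2+b^2)$, with $\phi(0,0)=0$, and let $\phi^h_S(z)=\phi(t_1,e^ht_2)$. In polar coordinates $\phi=\sin2\vartheta$, so $(1+\phi)/2$ is $1$-regular. Write $\mathrm{LOO}^h_n$ and $\mathcal R^h_n$ for the estimate and the risk of $\phi^h$.

By (1), adding $z$ changes $f_S(x_0)$ by $t_1t_2/v_S(x)$, which has the sign of $\phi_S^h(z)$. With $I_n=\mathbf 1\{f_{S_n}(x_0)>\theta\}$, exchangeability gives

$$
\begin{aligned}
\mathbb E\bigl[|I_{n+1}-I_n|\,|\phi^h_{S_n}(z_{n+1})|\bigr]
&=\mathbb E\bigl[(I_{n+1}-I_n)\phi^h_{S_n}(z_{n+1})\bigr]\\
&=\mathbb E[I_{n+1}\mathrm{LOO}^h_{n+1}]-\mathbb E[I_n\mathcal R^h_n].
\end{aligned}
$$

Sum over $n\in[N,2N)$. By telescoping, Theorem 5(a) and Cauchy–Schwarz, the sum is at most

$$
2+\sum_{n=N+1}^{2N}\mathbb E|\mathrm{LOO}^h_n-\mathcal R^h_n|\lesssim\sqrt{NL}.
$$

We have $|t_2|\le1$ and $|t_1|\le B:=1+\sqrt{2N/r}$. A jump of size at least $\tau$ forces $|t_1t_2|\ge r\tau$, and hence

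$$
r\tau\le|t_1/t_2|\le B^2/(r\tau).
$$

Some integer $h$ with $|h|\lesssim L$ then has $|\phi^h|\ge1/2$. Summing over these $h$ proves (a).

For (b), bound each summand of (9) by $\mathbb E|D_{z'}\ell_{S_m}(z)|$. Jumps smaller than $\tau/N$ change the ramp loss by at most $1/N$. For the remaining jumps, condition on $z$, apply (a) with $x_0=yx$ and $\tau/N$ in place of $\tau$, and average over $\theta\in[0,\tau]$. ∎

### C.4 Proof of Theorem 7

Only the product $yx$ matters, so we take $y=1$. After rescaling, we may take $r=1$ and allow $\|x\|\le N^{31}$. In the construction, very short features act as constant forces and very long features act as constraints.

**The distribution.** In $\mathbb R^N\times\mathbb R^3$, with standard basis vectors $\mathbf e_i$ of $\mathbb R^N$, define

$$
u_i=(\mathbf e_i-\mathbf 1/N,\,N,\,0,\,0)\quad(1\le i\le N),\qquad u_0=(0,\,0,\,-N,\,N),
$$

$$
g_j=(0,\,-\theta_j,\,1,\,\eta\theta_j^2/2),\qquad\theta_j=1+\tfrac{12}N(j-N^{-3/2})\quad(j\in\mathbb Z,\ |j|\le N^{2/3}).
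$$

Set $\eta=N^{-3}$ and $\epsilon=N^{-10}$. With probability $1/3$ each, $x$ is $\epsilon u_i$ for a uniform $i\ge1$, or $\epsilon u_0$, or $2\epsilon^{-3}g_j$ for a uniform $j$.

Let $c_i$ count the samples of type $u_i$, and put $M=\sum_{i\ge1}c_i$ and $M'=c_0$. With probability $1-o(1)$, every $g_j$ appears at least twice and $M,M'=n/3+O(N^{0.6})$. We work on this event. The next two steps then apply both to $S_n$ and to each $S_n-z_i$.

**Reduction to a projection.** Let $F=\sum_{i\ge0}c_iu_i$, so that $\|F\|=O(N^2)$. Let $\gamma^*$ be the projection of $F$ onto the cone

$$
\mathcal C=\{\gamma:g_j^\top\gamma\ge0\text{ for all }j\}.
$$

The logistic loss $\varphi$ satisfies $0\le\varphi(t)-\log2+t/2\le t^2/8$. Substitute $\beta=\epsilon\gamma/2$. Up to scaling and an additive constant, the objective is

$$
\tfrac12\|\gamma-F\|^2+E(\gamma)+4\epsilon^{-2}\sum\varphi(\epsilon^{-2}g_j^\top\gamma),
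$$

where $0\le E(\gamma)\lesssim\epsilon^2N^3\|\gamma\|^2$ and the sum runs over samples of type $g$.

Increase the second-to-last coordinate of $\gamma^*$ by $\epsilon$. This makes every $g_j^\top\gamma\ge\epsilon$, and shows that the minimum is at most

$$
\tfrac12\|\gamma^*-F\|^2+O(N^{-8})=O(N^4).
$$

At the minimizer $\hat\gamma$, every point of type $g$ therefore has logistic loss $O(\epsilon^2N^4)$, and so has margin greater than $1$. In particular $\hat\gamma\in\mathcal C$. The projection inequality now gives $\|\hat\gamma-\gamma^*\|=O(N^{-4})$.

**Computing the projection.** Write $M/M'=\theta_j+12\xi/N$ with $\xi\in[0,1)$. The number $\xi-N^{-3/2}$ is a multiple of $1/(12M')$. Hence $\xi$ is at distance at least $N^{-3/2}$ from $0$, $1/2$ and $1$.

The first $N$ coordinates of $\gamma^*$ are $c_i-M/N$. In the last three coordinates, $F$ is $\tilde F=(NM,-NM',NM')$. Put

$$
d=\Bigl(\eta\,\frac{\theta_j+\theta_{j+1}}2,\ \eta\,\frac{\theta_j\theta_{j+1}}2,\ 1\Bigr),\qquad
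b=\frac{\tilde F^\top d}{\|d\|^2}=NM'\bigl(1+O(N^{-3})\bigr).
$$

Then $g_k^\top d=\frac\eta2(\theta_k-\theta_j)(\theta_k-\theta_{j+1})\ge0$, with equality for $k=j,j+1$. Since $bd-\tilde F$ is orthogonal to $d$, it equals $\nu g_j+\nu'g_{j+1}$ for some $\nu,\nu'$. Comparing coordinates gives $\nu+\nu'>0$ and

$$
\frac{\nu\theta_j+\nu'\theta_{j+1}}{\nu+\nu'}=\frac M{M'}+O(N^{-3})\in(\theta_j,\theta_{j+1}).
$$

Thus $\nu,\nu'>0$, and $bd$ satisfies the optimality conditions for the projection. We conclude that $u_0^\top\hat\gamma\ge1$ and

$$
u_i^\top\hat\gamma=c_i+\frac{12M'}{N^2}\Bigl(\frac12-\xi\Bigr)+O(N^{-3})\qquad(i\ge1). \tag{10}
$$

The middle term has magnitude at least $3N^{-5/2}$. The margin of a point of type $u_i$ is $\epsilon^2u_i^\top\hat\gamma/2$.

**The bad event.** Deleting a point of type $u_i$ with $i\ge1$ lowers $\xi$, modulo $1$, by $\delta=N/(12M')\in[1/9,1/3]$. Suppose that $\xi\in(1/2,1/2+\delta]$.

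By (10), the fitted model misclassifies every type with $c_i=0$. These types have total probability at least $(N-M)/(3N)\ge1/10$.

After deleting any point of type $u_i$ with $i\ge1$, we have $\xi<1/2$. By (10), the deleted point then has margin at least $N^{-23}$. Deleted points of type $u_0$ or $g_j$ also have at least this margin, by the two preceding steps.

Finally, given $M'$, the count $M$ is $\mathrm{Bin}(n-M',1/2)$. Among any nine consecutive values of $M$, at least one has $\xi\in(1/2,1/2+\delta]$. Shifting this binomial by at most eight changes its law by $o(1)$ in total variation. The bad event therefore has probability at least $1/9-o(1)\ge1/10$. ∎
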